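# The Price of Label Noise in Query Learning Is Nearly Linear in the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of random label noise in *exact learning from membership queries*, under structural constraints on the hypothesis class. If $n$ noiseless queries identify the target, repeating each of them gives a noise tolerant learner at the price of a factor $\log n$. Without structure this factor is known to be necessary. We consider (i) classes of halfspaces on a finite pool in $\mathbb R^d$ and (ii) arbitrary classes of VC dimension $d$. Our main result is that the price can be of order $\min(d,\log n)$, already in case (i). This is exponentially larger than the factor $\log d$ given by known lower bounds, and it shows that repetition is minimax optimal as soon as $d\geq\log n$. We complement it with an algorithm that pays $O(d\log d)$ in case (ii). In both cases the price is thus determined up to a factor $O(\log d)$.

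## 1 Introduction

Query learning describes situations in which a learner chooses, one after the other, the points whose labels it observes, with the aim of identifying an unknown classifier.

In this paper each answer is flipped independently with probability $\frac12-\Delta$, and queries may be repeated. Suppose that $n$ noiseless queries suffice for a class. Obtaining a single moderately reliable label takes of order $\Delta^{-2}$ queries, so the natural benchmark is $n/\Delta^2$. We call *price of noise* the factor by which the noisy query complexity exceeds this benchmark. Our question is how large the price can be for a class of dimension $d$. We go through three cases, the first of which serves as a point of comparison.

**Unstructured case.** Any noiseless learner can be made robust by majority votes, at a price $O(\log n)$; see Sakakibara (1991) and, for active learning, Kääriäinen (2006). Feige et al. (1994) showed that this is necessary for the class of all labellings of $n$ points. That class has VC dimension $n$, so the result says little about the low dimensional classes used in learning.

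**Halfspaces.** For thresholds on the line the price is constant (Burnashev and Zigangirov, 1974; Feige et al., 1994). Nowak (2011) obtained a constant price for every finite set of halfspaces in any dimension, provided that every point of $\mathbb R^d$ may be queried. His geometric condition can fail when queries are restricted to a pool. The strongest lower bounds that we know for bounded dimension come from sparse inputs. Counting about $d$ ones among $n$ noisy bits costs of order $n\log d$ (Feige et al., 1994; Gu et al., 2025), which corresponds to a price $\log d$. Since the logarithm in these examples is a union bound over $d$ free choices, one might expect $\log d$ to be the general answer.

In this work we show that it is not. We construct halfspaces on a finite pool in $\mathbb R^d$ for which every learner pays a price of order $\min(d,\log n)$, see Subsection 3.2.

**Bounded VC dimension.** The usual way to avoid repetition is to walk on the decision tree and backtrack after an error. It requires a cheap test that the current node is the right one (Feige et al., 1994; Eppstein et al., 2025). A class of small VC dimension need not have such a test, and Gu et al. (2025) point out that few results on noisy queries go beyond specific problems.

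In this work we give a backtracking algorithm, Walk, with price $O(d\log d)$ on every class of VC dimension $d$, see Subsection 3.3. Our lower bound is therefore tight up to a logarithmic factor.

**Organisation of the paper.** Section 2 defines the problem. The bounds are stated in Section 3. Section 4 describes the hard problems and the algorithm, and Section 5 discusses the results. The proofs are in Appendices C and D.

## 2 Setting

**Problem formulation.** The learner knows a finite set $\mathcal X$, the *pool*, and a class $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ containing an unknown target $h$. A query at $x\in\mathcal X$ returns $h(x)$ with probability $\frac12+\Delta$ and $1-h(x)$ otherwise, independently of the past. The parameter $\Delta\in(0,\frac14]$ is known. We write $Q(\mathcal H)$ for the smallest depth of a decision tree that identifies every $h\in\mathcal H$ from noiseless labels.

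**VC case.** We denote by $\mathcal P_{\rm VC}(d,n)$ the set of problems $(\mathcal X,\mathcal H)$ such that $\mathcal H$ has VC dimension at most $d$ and $Q(\mathcal H)\le n$. As $Q(\mathcal H)$ bounds the VC dimension, the unstructured case is $d=n$.

**Halfspace case.** We denote by $\mathcal P_{\rm lin}(d,n)$ the set of problems such that $Q(\mathcal H)\le n$, $\mathcal X\subset\mathbb R^d$, and each $h\in\mathcal H$ has the form $h(x)=\mathbf 1\{\langle\omega,x\rangle\ge0\}$. Note that $\mathcal P_{\rm lin}(d,n)\subseteq\mathcal P_{\rm VC}(d,n)$.

**Strategy.** A strategy consists of a sampling rule, a stopping time $T$ and an output $\hat h$, all possibly randomised. It is *admissible* if $\mathbb P_h(\hat h=h)\ge\frac23$ for all $h\in\mathcal H$.

**Minimax query complexity.** For a class $\mathcal H$ and a set of problems $\mathcal P$ we define
$$N_\Delta(\mathcal H)=\inf_{\text{admissible}}\ \max_{h\in\mathcal H}\mathbb E_h[T],\qquad N^*_\Delta(\mathcal P)=\sup_{(\mathcal X,\mathcal H)\in\mathcal P}N_\Delta(\mathcal H).$$

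We write $[t]=\{1,\dots,t\}$. Logarithms are natural unless a base is shown, and $C$ is a universal constant that may change from line to line.

## 3 Minimax rates

### 3.1 Unstructured setting

By Hoeffding's inequality, a majority of $C\log(3n)/\Delta^2$ answers is wrong with probability at most $1/(3n)$. Hence, whenever $Q(\mathcal H)\le n$,
$$N_\Delta(\mathcal H)\le C\,\frac{n\log(3n)}{\Delta^2}.\tag{1}$$

### 3.2 Halfspace setting

The following lower bound is our main result. It is proved in Appendix C.

**Theorem 1.** *Let $d\ge600$ and $n\ge2^{20}$. There is a problem $(\mathcal X,\mathcal H)\in\mathcal P_{\rm lin}(d,n)$ such that, for all $\Delta\in(0,\frac14]$,*
$$N_\Delta(\mathcal H)\ \ge\ \frac{n}{512\,\Delta^2}\left\lfloor\min\Big(\frac d{60},\ \log_4 n\Big)\right\rfloor .$$

Together with (1), this gives, for $d\ge\log n$ in the range of the theorem,
$$N^*_\Delta\big(\mathcal P_{\rm lin}(d,n)\big)\asymp N^*_\Delta\big(\mathcal P_{\rm VC}(d,n)\big)\asymp\frac{n\log n}{\Delta^2}.$$
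Halfspaces in dimension $\log n$ can therefore suffer from noise as much as $n$ unrelated bits do.

### 3.3 VC setting

The next theorem shows that Theorem 1 cannot be improved by much, however large $n$ is. It is proved in Appendix D.

**Theorem 2.** *Let $\mathcal H$ have VC dimension at most $d\geq1$, and let $\mathcal T$ be a decision tree of depth at most $n$. For every $h\in\mathcal H$, the algorithm* Walk *finds the leaf of $\mathcal T$ reached by $h$ with probability at least $\frac23$. Its expected number of queries is at most $C\,n\,d\log(2d)/\Delta^2$.*

Combining the bounds, for $d\ge600$, $n\ge2^{20}$ and $\mathcal P$ equal to either $\mathcal P_{\rm lin}(d,n)$ or $\mathcal P_{\rm VC}(d,n)$,
$$\frac1C\min(d,\log n)\ \le\ \frac{\Delta^2N^*_\Delta(\mathcal P)}{n}\ \le\ C\min(d\log d,\log n).\tag{2}$$

## 4 Hard problems and a near optimal algorithm

### 4.1 Halfspace case

Fix an integer $m\ge10$ and set
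$$J=2^m,\qquad B=14m,\qquad K=2B+1 .$$
Let $w\ge4B$ be an integer. We split the *slots* $[Jw]$ into $J$ consecutive *cells* of $w$ slots each.

**Balanced sets.** A set $S\subseteq[Jw]$ is *balanced up to $t$* if
$$0\le|S\cap[s]|-B\lfloor s/w\rfloor\le K\qquad\text{for all }0\le s\le t.$$
Let $\Theta$ be the family of sets that are balanced up to $Jw$. Let $\mathcal U$ be the family of non-empty sets $U$ that are balanced up to $\max U-1$.

**The class.** The pool is $\mathcal U$, and the hypotheses are
$$h_\theta(U)=\mathbf 1\{U\subseteq\theta\},\qquad\theta\in\Theta .$$
Without noise the learner reads $\theta$ from left to right. Indeed $(\theta\cap[t-1])\cup\{t\}$ belongs to $\mathcal U$, and its label tells whether $t\in\theta$. So the $h_\theta$ are distinct and $Q\le Jw$.

With noise the learner may overlook an element of $\theta$, and no query checks for this at more than one slot. The balance condition ensures that a positive query overlooks at most $K$ earlier elements, which keeps the dimension at $O(m)$. It nevertheless leaves enough freedom for the counts to fluctuate at all $m$ scales. We will see that a typical target then has $2^{\Omega(m)}$ elements whose loss looks unremarkable. Each such loss must be excluded with error probability $2^{-\Omega(m)}$, and this takes of order $m/\Delta^2$ queries per slot.

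### 4.2 VC case

A majority of $C/\Delta^2$ answers is wrong with probability at most $\frac13$. From now on Walk treats such a majority as one query. We extend $\mathcal T$ to an infinite complete binary tree by placing arbitrary queries below its leaves.

**Literals.** A *literal* is a pair $\ell=(x,y)\in\mathcal X\times\{0,1\}$. It is *true* if $h(x)=y$, and its negation is $\bar\ell=(x,1-y)$. A set or list of literals is true if all its members are, and false otherwise. Lists may have repeated entries. If $v$ is a descendant of $u$ in $\mathcal T$, then $[u,v]$ is the list of literals on the path from $u$ to $v$.

**Derived families.** Let $\mathcal K$ be a family of sets of literals and $L$ a non-empty list. The family $\mathcal K^L$ consists of the sets $\sigma$ such that

- $\sigma\cup\{\ell\}\in\mathcal K$ for every entry $\ell$ of $L$, and
- $\sigma\cup\{\bar\ell\}\in\mathcal K$ for at least half of the entries $\ell$ of $L$.

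We write $\mathcal K^{L_1\cdots L_k}=(\mathcal K^{L_1\cdots L_{k-1}})^{L_k}$. We say that $\mathcal K$ has *rank at most $k$* if $\emptyset\notin\mathcal K^{L_1\cdots L_k}$ for all non-empty lists $L_1,\dots,L_k$. For $k=0$ this means $\emptyset\notin\mathcal K$. For $k\ge1$ it implies that each $\mathcal K^L$ has rank at most $k-1$.

Let $\mathcal K_{\mathcal H}$ be the family of sets of literals satisfied by some member of $\mathcal H$. Lemma 6 shows that its rank is at most $8d$. We set
$$r=8d,\qquad M=100r,\qquad\alpha=M^{-3}.$$

**Two tests.** The procedure $\mathrm{Find}(S,\beta)$ looks for a false literal in the list $S$. It goes through $S$ and queries the point of each literal repeatedly, keeping the number of agreements minus the number of disagreements. Let $g=\lceil\log_2(2/\beta)\rceil$. If the count reaches $g$, it moves to the next literal. If the count reaches $-g-\lceil\log_2|S|\rceil$, it returns the current literal. If the list is exhausted, it *passes*.

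The procedure $\mathrm{Confirm}(\tau,b)$ runs $\mathrm{Find}(\tau,\alpha^j)$ for $j=1,\dots,1+\lceil\log_2b\rceil$. It rejects as soon as one run returns a literal, and accepts otherwise.

**Walk algorithm.** The call $\mathrm{Walk}_k(\mathcal K,u,b)$ tries to follow $\mathcal T$ for $b$ steps from $u$. It may stop earlier if it finds a *certificate*, that is, a true set of literals outside $\mathcal K$. The symbol $\bot$ stands for "no certificate".

The algorithm keeps a list $L$ of literals still under suspicion, and backtracks if one of them appears to be false. To keep $L$ short, it advances by a recursive call with the family $\mathcal K^L$. A certificate $\sigma$ for that family either gives a certificate for $\mathcal K$ directly, or allows half of $L$ to be dropped. Dropping is safe because, if a dropped literal $\ell$ is false, then $\sigma\cup\{\bar\ell\}$ is a certificate for $\mathcal K$.

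> **Algorithm 1:** $\mathrm{Walk}_k(\mathcal K,u,b)$. Here $|v|$ is the depth of $v$ below $u$.
>
> 1. If $b\le M^2$, follow $\mathcal T$ for $b$ steps, using majority votes of error probability at most $\alpha$. Return the node reached and $\bot$.
> 2. If $k=0$, return $(u,\emptyset)$.
> 3. Set $s=\lceil b/M\rceil$. Create a stack with the single frame $(u,\text{empty list})$. Repeat the following round, where $(v,L)$ is the top frame and $\nu=|L|+1$.
>    - **(a)** If $\mathrm{Find}(L,\alpha)$ returns a literal, pop the frame and end the round.
>    - **(b)** Let $(v',\sigma)=\mathrm{Walk}_{k-1}\big(\mathcal K^L,v,\min(\nu,\,b+s-|v|)\big)$. Let $S$ be $[v,v']$, followed by $\sigma$ if $\sigma\ne\bot$. If $\mathrm{Find}(S,\alpha)$ returns a literal, end the round.
>    - **(c)** If $\sigma=\bot$: stop with $(v',\bot)$ if $|v'|=b+s$; otherwise push $(v',L+S)$ and end the round.
>    - **(d)** If $\tau=\sigma\cup\{\ell\}\notin\mathcal K$ for some $\ell\in L$, pick one such $\tau$: stop with $(v',\tau)$ if $\mathrm{Confirm}(\tau,b)$ accepts; otherwise end the round.
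>    - **(e)** Let $R$ consist of $\lfloor\nu/2\rfloor$ entries $\ell$ of $L$ with $\sigma\cup\{\bar\ell\}\notin\mathcal K$. If $\mathrm{Find}(R,\alpha)$ returns a literal $\ell$ and $\mathrm{Confirm}(\sigma\cup\{\bar\ell\},b)$ accepts, stop with $(v',\sigma\cup\{\bar\ell\})$. Otherwise push $(v',L-R+S)$.
> 4. On stopping with $(v',\tau)$, return the ancestor of $v'$ at depth $\max(|v'|-s,0)$, together with $\tau$.

The signs $+$ and $-$ denote concatenation and removal of entries. If $L$ is empty, the call in (b) is handled by line 1, which ignores its first argument. The algorithm of Theorem 2 is $\mathrm{Walk}_r(\mathcal K_{\mathcal H},\text{root},n)$.

## 5 Discussion

### 5.1 The role of the dimension

The two bounds give the dimension the same interpretation: it limits the number of time scales at which an error can stay hidden. The hard problems spend a constant number of dimensions to hide an error at each of $m$ scales. Walk spends one unit of rank at each level of its recursion, and checks each label again at each level. Sparse examples use all their dimensions at a single scale, which is why they only give $\log d$.

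### 5.2 Problem classes and optimality

Theorem 1 holds for randomised learners that know $\Delta$ and have unlimited computation. It also limits reductions in the PAC model, such as that of Kääriäinen (2006). Indeed, under the uniform distribution on the pool, error below $1/|\mathcal X|$ means exact identification.

The hard problems can be nearly as easy as possible in the absence of noise. Take $w=4B$. Every set with $B$ elements per cell is balanced, so $|\Theta|\ge\binom{4B}{B}^J\ge2^{Jw/2}$. Thus $Q(\mathcal H)\le2\log_2|\mathcal H|$, while by (5) below $N_\Delta(\mathcal H)$ is of order $\Delta^{-2}\log|\mathcal H|\log\log|\mathcal H|$. The bound $O(\log|\mathcal H|)$ of Nowak (2011) therefore does not extend to all pools on which noiseless learning attains it, even in dimension $O(\log\log|\mathcal H|)$.

### 5.3 Comparison of rates between settings

| Problem | Lower bound | Upper bound |
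|---|---|---|
| Unstructured | $\log n$ | $\log n$ |
| Halfspaces, queries anywhere in $\mathbb R^d$ | $1$ | $1$ |
| Halfspaces on a pool | $\min(d,\log n)$ | $\min(d\log d,\log n)$ |
| VC dimension $d$ | $\min(d,\log n)$ | $\min(d\log d,\log n)$ |

*Table 1. Order of the worst case price of noise at a fixed noise level. The first line is due to Feige et al. (1994) and the second to Nowak (2011). The last two lines are (2).*

## A Related work

**Lower bound.** The random counts of Appendix C are those of the binary tree mechanism for private continual counting (Dwork et al., 2010; Chan et al., 2011), here with one-sided noise. Dekel et al. (2014) used a similar multi-scale process in a bandit lower bound. Comparing two sets through a ratio of polynomials, as in Lemma 3, is familiar from set reconciliation (Minsky et al., 2003).

**Upper bound.** The backtracking walk is due to Feige et al. (1994), who also showed that a conjunction can be checked at linear cost. Our procedure Find is an asymmetric sequential test of the kind used by Gu et al. (2025). Derived families are a robust form of the reduction in the inductive proof of Sauer's lemma. Using a few labels to settle a constant fraction of the others is also the idea behind the inference dimension of Kane et al. (2017).

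## B Potential further work

We do not close the gap in (2), which is at most a factor $O(\log d)$ and appears only when $d<\log n$. Our hard class is a subset of the halfspaces on its pool, and it would be interesting to know the price for the class of all halfspaces on a pool. Finally, we make no claim about the running time of Walk.

## C Proofs relating to the halfspace setting

We use the notation of Subsection 4.1. We first realise the class by halfspaces. We then draw a pair of targets that differ in one slot, and show that the larger one says little about where this slot is. A change of measure concludes the proof.

**Step 1: Embedding into halfspaces.**

**Lemma 3.** *There are vectors $(x_U)_{U\in\mathcal U}$ and $(\omega_\theta)_{\theta\in\Theta}$ in $\mathbb R^{2K+2}$ such that $\langle\omega_\theta,x_U\rangle\ge0$ if and only if $U\subseteq\theta$.*

*Proof.* For $\varepsilon>0$ let $F_S(z)=\prod_{i\in S}(1+\varepsilon^iz)^2$. Write $[z^k]$ for the coefficient of $z^k$ in a formal power series, and define
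$$x_U=\big([z^k]\,F_U^{-1}\big)_{k=0}^{2K+1},\qquad\omega_\theta=\big([z^{2K+1-k}]\,F_\theta\big)_{k=0}^{2K+1}.$$
Then
$$\langle\omega_\theta,x_U\rangle=[z^{2K+1}]\prod_{i\in\theta\setminus U}(1+\varepsilon^iz)^2\prod_{i\in U\setminus\theta}(1+\varepsilon^iz)^{-2}.\tag{3}$$
If $U\subseteq\theta$, this is non-negative.

Otherwise let $j=\min(U\setminus\theta)$ and $A=(\theta\setminus U)\cap[j-1]$. We have $U\cap[j-1]\subseteq\theta\cap[j-1]$, and both $U$ and $\theta$ are balanced up to $j-1$. Hence $|A|\le K$.

Expand (3) as a polynomial in $\varepsilon$. Its terms are indexed by non-negative integers $(k_i)_{i\in\theta\triangle U}$ with sum $2K+1$ and with $k_i\le2$ for $i\in\theta\setminus U$. Such a term has degree
$$\sum_iik_i=j(2K+1)+\sum_i(i-j)k_i .$$
The indices below $j$ are exactly those of $A$. The degree therefore has a unique minimiser: $k_i=2$ on $A$, $k_i=0$ for $i>j$, and $k_j=2K+1-2|A|$. This $k_j$ is positive and odd, so the term has coefficient $(-1)^{k_j}(k_j+1)<0$. Thus (3) is negative for all small $\varepsilon$. There are finitely many pairs $(\theta,U)$, so one $\varepsilon$ works for all of them. ∎

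**Step 2: A random pair of targets.**

A *dyadic interval* is a subset of $[J]$ of the form $\{q2^j+1,\dots,(q+1)2^j\}$, with integers $q\geq0$ and $0\le j\le m$. Each $c\in[J]$ lies in exactly $m+1$ of them. For $0\le c\le J$, the binary expansion of $c$ gives a partition $\mathcal D(c)$ of $[c]$ into at most $m$ dyadic intervals. For a vector $z$ of non-negative integers indexed by the dyadic intervals, let
$$G_z(c)=\sum_{I\in\mathcal D(c)}z_I .$$

Let $\pi$ be the law under which the $z_I$ are independent and equal to $k\geq0$ with probability $\frac14(\frac34)^k$. Then $\mathbb E_\pi[(7/6)^{z_I}]=2$. Since $(7/6)^{14}>8$, Markov's inequality and a union bound give
$$\pi\Big(\max_cG_z(c)>B\Big)\le2^m\cdot2^m\cdot(6/7)^{14m}\le\tfrac12 .$$

We draw the pair $(\theta^-,\theta^+)$ as follows.

1. Draw $Z$ from $\pi$ conditioned on $\max_cG_Z(c)\le B$.
2. Independently in each cell $c$, choose a uniform subset of size $B+G_Z(c)-G_Z(c-1)$. This size lies in $[0,2B]$. Let $\theta^-$ be the union of these subsets.
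3. Choose a cell $c^*$ uniformly and independently, then a uniform slot $i^*\notin\theta^-$ in this cell. Let $\theta^+=\theta^-\cup\{i^*\}$.

**Lemma 4.** *Both $\theta^-$ and $\theta^+$ belong to $\Theta$, and $\mathbb P(i^*=i\mid\theta^-)\le2/(Jw)$ for every slot $i$.*

*Proof.* We have $|\theta^-\cap[cw]|=Bc+G_Z(c)$ for $0\le c\le J$. So if $\lfloor s/w\rfloor=c$, both $|\theta^-\cap[s]|$ and $|\theta^+\cap[s]|$ lie between $Bc$ and $B(c+1)+B+1=Bc+K$. The second claim holds because each cell has at least $w-2B\ge w/2$ slots outside $\theta^-$. ∎

**Step 3: The added slot is hard to guess.**

**Lemma 5.** *Let $f:\Theta\times[J]\to[0,1]$ satisfy $\sum_cf(\theta,c)\le1$ for every $\theta$. Then $\mathbb E f(\theta^+,c^*)\le\frac83\big(\frac23\big)^m$.*

*Proof.* Let $e^{c}$ be the vector with $e^c_I=\mathbf 1\{c\in I\}$, and set $Z^+=Z+e^{c^*}$. Because $\mathcal D(c)$ partitions $[c]$,
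$$G_{Z^+}(c)=G_Z(c)+\mathbf 1\{c\ge c^*\}.$$
Adding a uniform new element to a uniform subset gives a uniform subset. Hence, given $(Z,c^*)$, the set $\theta^+$ is uniform among the sets with $B+G_{Z^+}(c)-G_{Z^+}(c-1)$ elements in each cell $c$. This law depends only on $Z^+$. It follows that
$$\mathbb Ef(\theta^+,c^*)=\mathbb E\bar f(Z^+,c^*),\qquad\text{where }\bar f(z,c)=\mathbb E[f(\theta^+,c)\mid Z^+=z],$$
and $\sum_c\bar f(z,c)\le1$.

The vector $e^c$ has $m+1$ ones, so $\pi(z-e^c)\le(4/3)^{m+1}\pi(z)$ for all $z$. The conditioning in the law of $Z$ costs a factor at most 2. Therefore
$$\mathbb P(Z^+=z,\ c^*=c)\le2^{-m}\cdot2\,\pi(z-e^c)\le\tfrac83\big(\tfrac23\big)^m\pi(z).$$
Multiply by $\bar f(z,c)$ and sum over $c$ and over the possible values $z$ of $Z^+$. ∎

**Step 4: Change of measure.**

Let $\mathrm{kl}$ be the Kullback–Leibler divergence between Bernoulli laws. We use
$$\mathrm{kl}(p,q)\ge p\log\frac1q-\log2,\qquad\mathrm{kl}\big(\tfrac12\pm\Delta,\tfrac12\mp\Delta\big)=2\Delta\log\frac{1+2\Delta}{1-2\Delta}\le16\Delta^2 .$$
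We also use Lemma 1 of Kaufmann et al. (2016), with the points of the pool as arms. In our setting it reads as follows. Let $h,h'$ be two targets under which the strategy stops almost surely, and let $T'$ be the number of queries made at points where they differ. Then every event $\mathcal E$ determined at the stopping time satisfies
$$16\Delta^2\,\mathbb E_h[T']\ge\mathrm{kl}\big(\mathbb P_h(\mathcal E),\mathbb P_{h'}(\mathcal E)\big).\tag{4}$$

*Proof of Theorem 1.* Take an admissible strategy with output $\hat\theta$ and with $N=\max_\theta\mathbb E_\theta[T]<\infty$. For $\theta\in\Theta$ and $i\notin\theta$, let $T(\theta,i)$ be the expected number, under $\theta$, of queries $U$ with $U\setminus\theta=\{i\}$. These are exactly the queries whose label changes when $i$ is added to $\theta$. They form disjoint sets for different $i$, so $\sum_iT(\theta,i)\le N$. By Lemma 4,
$$\mathbb E\,T(\theta^-,i^*)\le\frac{2N}{Jw}.$$

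Let $f(\theta,c)$ be the probability under $\theta$ that $\hat\theta$ is obtained from $\theta$ by deleting a single element, which lies in cell $c$. Then $\sum_cf(\theta,c)\le1$.

Fix a realisation of $(\theta^-,\theta^+)$. The event $\{\hat\theta=\theta^-\}$ has probability at least $\frac23$ under $\theta^-$, and at most $f(\theta^+,c^*)$ under $\theta^+$. By (4),
$$16\Delta^2\,T(\theta^-,i^*)\ge\frac23\log\frac1{f(\theta^+,c^*)}-\log2 .$$
Take expectations over the pair, then apply Jensen's inequality and Lemma 5. For $m\ge10$ we obtain
$$\frac{32\Delta^2N}{Jw}\ge\frac23\Big(m\log\frac32-\log\frac83\Big)-\log2\ge0.27\,m-1.35\ge\frac m8 ,$$
that is,
$$N\ge\frac{Jw\,m}{256\,\Delta^2}.\tag{5}$$

Given $d$ and $n$, choose $m=\lfloor\min(d/60,\log_4n)\rfloor\ge10$ and $w=\lfloor n/2^m\rfloor$. Then $w\ge2^m\ge56m=4B$ and $n/2\le Jw\le n$. Moreover $2K+2=56m+4\le d$. By Lemma 3, after padding the vectors with zeros, the problem belongs to $\mathcal P_{\rm lin}(d,n)$. The theorem follows from (5). ∎

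## D Proofs relating to the VC setting

We prove a guarantee for $\mathrm{Walk}_k$ by induction on $k$. We first charge all wasted work to the rounds in which something goes wrong. We then bound the cost and the probability of error.

**Step 1: Initial definitions and lemmas.**

**Lemma 6.** *The family $\mathcal K_{\mathcal H}$ has rank at most $8d$.*

*Proof.* Suppose $\sigma\in\mathcal K^{L_1\cdots L_k}$, and draw $\ell_j$ uniformly from $L_j$, independently. We claim that the expected number of choices $\ell'_j\in\{\ell_j,\bar\ell_j\}$ with $\sigma\cup\{\ell'_1,\dots,\ell'_k\}\in\mathcal K$ is at least $(3/2)^k$. This is clear for $k=0$. For $k\geq1$, by definition, on average at least $3/2$ choices of $\ell'_k$ satisfy $\sigma\cup\{\ell'_k\}\in\mathcal K^{L_1\cdots L_{k-1}}$. The claim follows by induction.

So if $\emptyset\in\mathcal K_{\mathcal H}^{L_1\cdots L_{8d}}$, then $\mathcal H$ realises at least $(3/2)^{8d}$ labellings of some set of at most $8d$ points. By Sauer's lemma (Sauer, 1972) there are at most $(8e)^d$ such labellings. This is a contradiction, as $(3/2)^8>8e$. ∎

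We say that Find *errs* if it returns a true literal or passes a false list.

**Lemma 7.** *For $\beta\le\frac14$, $\mathrm{Find}(S,\beta)$ errs with probability at most $\beta$ and has expected cost at most $C|S|\log(1/\beta)$. Moreover, for $b\geq2$:*

- *if $\tau$ is false, $\mathrm{Confirm}(\tau,b)$ accepts with probability at most $\alpha/b$, at expected cost at most $C|\tau|\log M$;*
- *if $\tau$ is true, it rejects with probability at most $2\alpha$, at expected cost at most $C|\tau|(\log b)^2\log M$.*

*Proof.* An empty list passes at no cost. Otherwise let $g'=g+\lceil\log_2|S|\rceil$. By the gambler's ruin bound, a true literal is returned with probability at most $2^{-g'}$, and a false literal is passed over with probability at most $2^{-g}$. The error probability is thus at most $|S|2^{-g'}+2^{-g}\le\beta$.

The count has drift at least $\frac13$ in the correct direction. So a true literal costs at most $3g$ in expectation, and a false one at most $3g'$. The expected number of false literals examined is at most 2. The total is at most $3g|S|+6g'$, as required.

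If $\tau$ is false, run $j$ of Confirm passes with probability at most $\alpha^j$. The last run gives the bound on acceptance, and the expected cost is at most $C|\tau|\log M\sum_jj\alpha^{j-1}$. If $\tau$ is true, sum the error probabilities and the costs over all runs. ∎

An output $(v,\sigma)$ of $\mathrm{Walk}_k(\mathcal K,u,b)$ has *progress* $P=|v|$. It is *correct* if $[u,v]$ is true and $\sigma$ is either $\bot$ or true.

**Proposition 8.** *There is a universal constant $C_0$ such that the following holds with $a=C_0\log M$. Let $0\leq k\le r$, let $\mathcal K$ have rank at most $k$, let $u$ be any node and let $b\ge1$. For every $h\in\{0,1\}^{\mathcal X}$, the call $\mathrm{Walk}_k(\mathcal K,u,b)$ terminates almost surely, and:*

1. *either $\sigma=\bot$ and $P=b$, or else $b>M^2$, $P<b$, $\sigma\notin\mathcal K$ and $|\sigma|\le k$;*
2. *its expected cost is at most $16ka\,\mathbb E[P]+ab$;*
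3. *its output is correct with probability at least $1-1/M$.*

If $b\le M^2$, line 1 costs at most $Cb\log M$ and fails with probability at most $M^2\alpha=1/M$. If $b>M^2$ and $k=0$, the output $(u,\emptyset)$ is correct and free, and $\emptyset\notin\mathcal K$. In Steps 2 to 4 we assume that $b>M^2$, that $k\ge1$, and that the proposition holds for $k-1$.

**Step 2: Actions of the algorithm in all rounds.**

By item 1 for the recursive call, every frame satisfies $|v|<b+s$, so the call in (b) asks for at least one step. If (e) is reached, then $\sigma\notin\mathcal K^L$ although $\sigma\cup\{\ell\}\in\mathcal K$ for all $\ell\in L$. So more than $|L|/2$ entries satisfy $\sigma\cup\{\bar\ell\}\notin\mathcal K$, and $R$ exists. A stop in (d) or (e) has $|v'|<b+s$ and adds one literal to $\sigma$. This gives item 1.

The *size* of a frame is $|L|+1$, and the size $\nu$ of a round is that of the top frame when it starts. The *progress* $p$ of a round is the length of $[v,v']$, with $p=0$ if the round ends in (a). We always have $p\le\nu$. If the round pushes a frame of size $\nu'$, then
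$$\tfrac12\nu\le\nu'\le\tfrac34\nu+\tfrac54p\le2\nu .\tag{6}$$
Indeed, in (c) we have $p=\nu$ and $\nu'=2\nu$. In (e) we have $\nu'=\lceil\nu/2\rceil+p+|\sigma|$, with $\nu>M^2$ and $|\sigma|\le r$.

Call a round *faulty* if Find errs in (a) or (b), if the recursive output is incorrect, or if Confirm rejects a true set. Given the past, a round is faulty with probability at most $1/M+4\alpha\le2/M$. A round that is not faulty does one of three things: it pops a frame whose list is false, it pushes a frame whose list is true, or it stops.

Consider the first $t$ rounds, or all rounds if there are fewer. Call one of them *lasting* if it stops the walk, or if it pushes a frame that is still on the stack after these rounds. Define

- $\Sigma$ and $\Pi$, the total size and the total progress of the rounds;
- $W$, the total size of the faulty rounds;
- $\Lambda\le b+s$, the total progress of the lasting rounds.

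**Lemma 9.** *We have $\Sigma\le4+5\Lambda+3W$ and $\Pi\le\Lambda+2W$.*

*Proof.* Let $\nu_0=1,\nu_1,\dots,\nu_q$ be the sizes of the frames left on the stack. By (6),
$$\sum_j\nu_j\le1+\tfrac34\sum_j\nu_j+\tfrac54\Lambda .$$
The lasting rounds start from distinct frames among these, so their total size is at most $4+5\Lambda$.

Any other round either leaves the stack unchanged, or belongs to a unique pair of rounds that push and pop the same frame. In the first case it is faulty. In the second case one round of the pair is faulty: the push if the list of the frame is false, and the pop if it is true. If this faulty round has size $\nu$, then by (6) the pair has total size at most $3\nu$ and total progress at most $2\nu$. ∎

**Step 3: Upper bound on the cost.**

The size of a round is known when it starts, so $\mathbb EW\le(2/M)\,\mathbb E\Sigma$. Also $\Sigma\le2^t$ by (6). Since $6/M\le\frac16$ and $\Lambda\le2b$, Lemma 9 gives
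$$\mathbb E\Sigma\le6(\mathbb E\Lambda+1)\le13b,\qquad\mathbb E\Pi\le\Big(1+\frac{24}M\Big)(\mathbb E\Lambda+1).\tag{7}$$
Every round has size at least 1. Letting $t\to\infty$ therefore shows that the walk stops almost surely, and that (7) holds for the whole run. For the whole run $\Lambda\le P+s$.

Each call of Confirm on a true set stops the walk with probability at least $\frac12$, so the expected number of such calls is at most 2. As $r\le\sqrt b$, their total expected cost is at most $Cr(\log b)^2\log M\le ab/2$, for $C_0$ large enough.

In a round of size $\nu$, all other tests concern lists of length at most $2\nu$. By Lemma 7 their conditional expected cost is at most $a\nu$, again for $C_0$ large enough. By induction, the conditional expected cost of the recursive call is at most $a\nu$ plus $16(k-1)a$ times its conditional expected progress. Summing over rounds, the expected cost is at most
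$$16(k-1)a\,\mathbb E\Pi+2a\,\mathbb E\Sigma+\frac{ab}2\le\Big(16(k-1)+\frac{384r}M+12\Big)a\,(\mathbb E\Lambda+1)+\frac{ab}2 .$$
Since $384r/M\le4$, this is at most $16ka\,(\mathbb EP+s+1)+ab/2$. Finally $s+1\le2b/M$, so $16ka(s+1)\le ab/2$. This proves item 2.

**Step 4: Upper bound on the probability of error.**

Call a round *critical* if it reaches (e) with $\sigma$ true and $R$ false. Let $W_0$ be the total size of the rounds in which Find errs in (a) or (b). We consider three events.

- $\mathcal E_1$: Confirm accepts a false set. There is at most one call per round, so (7) and Lemma 7 give $\mathbb P(\mathcal E_1)\le13b\cdot\alpha/b=13\alpha$.
- $\mathcal E_2$: some critical round pushes a frame. In the first critical round, Find returns a false literal $\ell$ with probability at least $1-\alpha$. The set $\sigma\cup\{\bar\ell\}$ is then true, so the walk stops with probability at least $1-2\alpha$. Hence $\mathbb P(\mathcal E_2)\le3\alpha$.
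- $\mathcal E_3$: $W_0>s$. We have $\mathbb EW_0\le2\alpha\,\mathbb E\Sigma\le26\alpha b$, so $\mathbb P(\mathcal E_3)\le26\alpha M$.

Their union has probability at most $42\alpha M\le1/M$. We show that the output is correct outside it. A returned set $\tau$ is true because $\mathcal E_1$ fails, so it remains to check the path.

Outside $\mathcal E_2$, every frame $(v,L)$ has the following property:
$$[u,v]\text{ false}\ \Longrightarrow\ L\text{ false}.\tag{8}$$
This holds for the first frame. Suppose that a frame $(v',L')$ is pushed on top of $(v,L)$, and that $[u,v']$ is false. If $S$ is false, so is $L'$. If $S$ is true, then $[u,v]$ is false, and by induction $L$ contains a false literal. This literal is not removed, for otherwise the round would be critical. So $L'$ is false, which proves (8).

The path from $u$ to the node at which the walk stops is the concatenation of the segments produced by the lasting rounds. Suppose that the returned part of this path contains a false literal. In the lasting round that produced it, Find erred in (b). By (8), Find erred in (a) in every later lasting round. Line 4 removes the last $s$ steps, so these rounds have total progress greater than $s$. Hence $W_0>s$, which is excluded. This proves item 3 and Proposition 8. ∎

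*Proof of Theorem 2.* By Lemma 6, Proposition 8 applies to $\mathrm{Walk}_r(\mathcal K_{\mathcal H},\text{root},n)$. As $h\in\mathcal H$, every true set of literals belongs to $\mathcal K_{\mathcal H}$. A correct output must therefore have $\sigma=\bot$ and progress $n$, and its path contains the leaf reached by $h$. The output is correct with probability at least $1-1/M\ge\frac23$. The expected cost is at most $(16r+1)an\le Cnd\log(2d)$ majorities, each made of at most $C/\Delta^2$ queries. ∎
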